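# The Size of Minimal Separating Automata for Büchi Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assumption for the assume-guarantee rule is an automaton that separates two disjoint languages. For liveness properties these languages are given by Büchi automata. Determinizing either one yields a separator with $2^{O(n\log n)}$ states, but a separator is free on the words outside both languages. We ask whether this freedom removes the $n\log n$ from the exponent.

It does whenever one of the two automata is limit-deterministic. An arbitrary $n$-state Büchi automaton and a disjoint $m$-state limit-deterministic one are separated by a deterministic parity automaton with at most $2^{6n+4m}$ states. For $m=n$ this is optimal up to the constant in the exponent. By comparison, determinization into parity automata costs $2^{\Theta(n\log n)}$ for both classes.

The restriction cannot be dropped. We give disjoint $n$-state Büchi automata over four letters whose deterministic, or even history-deterministic, Muller separators all need $n^{(1-o(1))n}$ states. This matches the cost of determinization up to the $o(1)$ term.

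## 1 Introduction

Compositional verification replaces one check on a large system by several checks on its parts. When components and properties are viewed as languages, the basic rule is

$$\frac{\mathcal L(M_1)\cap\mathcal L(A)\subseteq\mathcal L(P)\qquad \mathcal L(M_2)\subseteq\mathcal L(A)}{\mathcal L(M_1)\cap\mathcal L(M_2)\subseteq\mathcal L(P)}.$$

Gupta, McMillan and Fu [7] observed that the premises hold exactly when the assumption $A$ *separates* $\mathcal L(M_2)$ from $\mathcal L(M_1)\setminus\mathcal L(P)$. Words in neither language are *don't cares*. Chen, Farzan, Clarke, Tsay and Wang [2] represented them by three-valued automata and obtained an algorithm that learns a minimal separating DFA. Later work on separating DFAs includes [10, 13].

These results concern finite words. The rule also applies to liveness properties [6], where the two languages are given by Büchi automata. A deterministic assumption is then particularly useful, since the second premise requires complementing $A$.

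One can always determinize one of the two automata, using $2^{O(n\log n)}$ states [17, 18, 19]. This cost is unavoidable for determinization [14, 15, 20]. For parity automata it remains unavoidable when the input is *limit-deterministic* [5], a restricted form in which every $\omega$-regular language can be expressed [4]. However, these lower bounds prescribe the answer on every word. A separator has to reject only the words of a second small automaton. To our knowledge, the worst-case size of a minimal deterministic separator was known only to lie between the $2^{\Omega(n)}$ inherited from finite words and the $2^{O(n\log n)}$ of determinization.

In this paper we close this gap. The table gives the worst-case number of states for two disjoint $n$-state Büchi automata, with deterministic parity automata as output.

| Input automata | Determinizing an input | Minimal separator |
|---|---|---|
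| both limit-deterministic | $2^{\Theta(n\log n)}$ | $2^{\Theta(n)}$ |
| one limit-deterministic, one arbitrary | $2^{\Theta(n\log n)}$ | $2^{\Theta(n)}$ |
| both arbitrary | $2^{\Theta(n\log n)}$ | $2^{\Theta(n\log n)}$ |

Our main construction gives the second row. Determinization spends $n\log n$ bits on recording the relative ages of runs. Our separator also keeps an ordered structure, but it is arranged so that the order can be recovered from ten unordered sets of states. The lower bound in the third row holds for arbitrary Muller conditions and for history-deterministic separators. For Muller separators it fixes the leading constant in the exponent.

Several ingredients have precedents. Our ranks are related to those of Kupferman and Vardi [12]. The same authors used Büchi automata for a language and its complement to obtain a weak *alternating* automaton of quadratic size [11]. Boker, Kupferman and Steinitz [1] exploited two dual acceptance conditions on one deterministic structure. Refilling a set when it becomes empty is the breakpoint idea of Miyano and Hayashi [16], and reading a priority from the first changed position of a list is standard [5, 17, 19]. Our lower bound splices runs while preserving what they visit infinitely often, as in [14, 20]. Clemente and Skrzypczak [3] study the existence of deterministic separators for infinite trees.

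Section 2 fixes the definitions. Section 3 explains the idea when both automata are limit-deterministic, and Section 4 gives the main construction. Section 5 proves the lower bounds. Section 6 draws the consequences for compositional verification, and Section 7 lists open questions.

## 2 Preliminaries

A *Büchi automaton* $\mathcal A=(\Sigma,Q_A,I_A,\Delta_A,F_A)$ has initial states $I_A$, transitions $\Delta_A\subseteq Q_A\times\Sigma\times Q_A$ and accepting states $F_A$. A run starts in $I_A$, and is accepting if it visits $F_A$ infinitely often. We write $|\mathcal A|$ for the number of states.

The automaton is *limit-deterministic* if there is a set $D_A\supseteq F_A$, closed under transitions, in which every state has at most one successor on each letter. For $q\in D_A$, we write $q\sigma$ for the successor on $\sigma$ when it exists.

Separators carry their acceptance conditions on transitions. A *Muller automaton* has one initial state, at least one transition for each state and letter, and a family of sets of transitions. A run is accepting if the set of transitions that it takes infinitely often belongs to the family. A *deterministic parity automaton* (DPA) is the deterministic special case in which transitions have integer priorities, and a run is accepting if the least priority seen infinitely often is even.

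A Muller automaton is *history-deterministic* [9] if it has a *resolver*. This is a choice of one run on each finite word, compatible with taking prefixes, whose limit is accepting on every word of the language. Every deterministic automaton has a resolver.

**Definition 1.** An automaton $\mathcal S$ *separates $\mathcal A$ from $\mathcal B$* if $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal S)$ and $\mathcal L(\mathcal S)\cap\mathcal L(\mathcal B)=\emptyset$.

Adding one to all priorities complements a DPA, so the order of $\mathcal A$ and $\mathcal B$ does not affect the size of a minimal separating DPA.

Until the end of Section 4, $\mathcal A$ and $\mathcal B$ are Büchi automata with disjoint languages, $n=|\mathcal A|$ and $m=|\mathcal B|$. A pair $(p,q)\in Q_A\times Q_B$ is *reachable* if some finite word leads $\mathcal A$ to $p$ and $\mathcal B$ to $q$.

**Lemma 1.** *One can compute in polynomial time a rank $\rho(p,q)\in\mathbb N$ for every reachable pair such that:*

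- **(R1)** *If $p\to p'$ and $q\to q'$ are transitions on the same letter, then $\rho(p',q')\le\rho(p,q)$.*
- **(R2)** *If $q\in F_B$, then $\rho(p,q)$ is odd.*
- **(R3)** *If $\alpha$ is an accepting run of $\mathcal A$ and $\beta$ is any infinite run of $\mathcal B$ on the same word, then $\rho(\alpha(t),\beta(t))$ is eventually constant and even.*

*Proof.* Number the strongly connected components of the reachable product graph so that no edge leads to a larger number. Give component $j$ the rank $2j+1$ if it meets $Q_A\times F_B$, and the rank $2j$ otherwise. This gives (R1) and (R2).

In (R3), the two runs eventually stay in one component, which contains a cycle and meets $F_A\times Q_B$. If it also met $Q_A\times F_B$, a closed walk through both sets would give a word accepted by both automata. □

## 3 Overview of the Construction

We first suppose that both automata are limit-deterministic. Say that $p$ *beats* $q$ if $\rho(p,q)$ is even, and that $q$ *beats* $p$ otherwise. By Lemma 1, an accepting run of either automaton eventually beats, at every step, any given infinite run of the other. The separator therefore lets the two automata take turns in proposing runs that beat all earlier proposals of the opponent.

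**Proposition 1.** *If both $\mathcal A$ and $\mathcal B$ are limit-deterministic, they are separated by a DPA with at most $3^{n+m}$ states.*

*Proof.* A state consists of the sets $R_A,R_B$ reached on the input so far and a list $Z_1,\dots,Z_k$ of nonempty sets. Initially $k=0$. We have $Z_i\subseteq R_A\cap D_A$ for odd $i$, and $Z_i\subseteq R_B\cap D_B$ for even $i$. We require each member of $Z_i$ to beat all members of the earlier sets on the opposite side.

On reading a letter, update $R_A$ and $R_B$. Then, for $i=1,2,\dots$, replace $Z_i$ by those of its successors that satisfy the requirement. Let $e$ be the first index whose set becomes empty, or $k+1$ if there is none. Delete the sets from position $e$ on. Let the new $Z_e$ consist of all states allowed at position $e$, and omit it if it is empty. The transition has priority $e$.

Let $e$ now be the least priority seen infinitely often. Eventually each $Z_i$ with $i<e$ has constant size, and so consists of the current states of finitely many fixed infinite runs. Suppose that the automaton owning position $e$ has an accepting run. This run eventually lies in the deterministic part and beats all the fixed runs of the opponent forever. It enters $Z_e$ at the next transition of priority $e$ and never leaves. Priority $e$ then never recurs, a contradiction. Thus $e$ is even on $\mathcal L(\mathcal A)$ and odd on $\mathcal L(\mathcal B)$.

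It remains to count the states. Two sets $Z_i,Z_j$ on the same side, with $i<j$, are disjoint, since a member of $Z_{i+1}$ beats all of $Z_i$ and is beaten by all of $Z_j$. Within the union of the list, $Z_1$ consists of the states of $\mathcal A$ that beat no state of $\mathcal B$. Removing $Z_1$ and exchanging sides identifies $Z_2$, and so on. Hence the union determines the list. Each of the $n+m$ states is unreached, reached but unlisted, or listed. □

When $\mathcal A$ can branch forever, its individual runs can no longer be followed. One could follow a set of descendants at each position, but these sets overlap, and storing them is too expensive. Our construction keeps only upper bounds on their ranks against selected runs of $\mathcal B$. Each position hands its bounds to the next one, from which they can later be recovered.

## 4 The Separating Automaton

In this section $\mathcal B$ is limit-deterministic and $\mathcal A$ is arbitrary. We define a DPA $\mathcal D$, whose states we call configurations.

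### Configurations

A configuration contains the sets $R_A,R_B$ reached on the input so far, and $k\ge1$ *levels*. Level $i$ has a *frontier* $X_i\subseteq R_A$ and a *pool* $Z_i\subseteq R_B\cap D_B$. The levels $i<k$ are *closed*. A closed level also has a *leader* $b_i\in Z_i$ and a *core* $K_i\subseteq X_i$. Pools of different levels may overlap. The initial configuration has $R_A=I_A$, $R_B=I_B$, $k=1$ and $X_1=Z_1=\emptyset$.

The pools determine the following notions on $R_A$.

- Two states are in the same *$i$-class* if they have equal ranks against every member of $Z_1\cup\dots\cup Z_i$. All states are in the same $0$-class.
- We write $p\le_i x$ if $p$ and $x$ are in the same $(i-1)$-class and $\rho(p,q)\le\rho(x,q)$ for all $q\in Z_i$. This is a partial order on $i$-classes.
- For $Y\subseteq R_A$, the set $\mathrm{top}_i(Y)$ is the union of the $\le_i$-maximal classes among the $i$-classes that meet $Y$.
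- Level $i$ *covers* $p$ if $p\le_i x$ for some $x\in X_i$.
- An *$i$-contender* is a state with even rank against every member of $Z_1\cup\dots\cup Z_{i-1}$.

A state $q\in R_B$ *beats* a set $Y\subseteq R_A$ if $Y\ne\emptyset$ and $\max_{p\in Y}\rho(p,q)$ is odd. It *leads $Y$ at level $i$* if it beats $Y\cap C$ for every $(i-1)$-class $C$ that meets $Y$.

We will use the following immediate fact.

**(T)** The sets $Y$ and $\mathrm{top}_i(Y)$ meet the same $(i-1)$-classes. Within each such class, they have the same maximum rank against any $q\in Z_i$.

Every reachable configuration will satisfy five invariants.

- **(I1)** $X_i=\mathrm{top}_i(X_i)$ for every $i$.
- **(I2)** Every member of $Z_i$ beats $K_h$ for all $h<i$.
- **(I3)** For closed $i$, the leader $b_i$ leads $X_i$ at level $i$.
- **(I4)** For closed $i$, the core $K_i$ is a nonempty subset of one $i$-class of $X_i$. Its members are $i$-contenders with odd rank against $b_i$.
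- **(I5)** For closed $i$, the frontier $X_{i+1}$ meets every $i$-class of $X_i$. Every member of $X_{i+1}\setminus X_i$ is an $(i+1)$-contender.

We now describe the transition on a letter $\sigma$. Let $R'_A,R'_B$ be the successor sets. For $p\in R_A$ and $p'\in R'_A$, define two relations:

- $p\Rightarrow_i p'$ if $\rho(p',q\sigma)=\rho(p,q)$ for all $q\in Z_1\cup\dots\cup Z_i$ for which $q\sigma$ exists;
- $p\rightsquigarrow_i p'$ if $p\Rightarrow_{i-1}p'$ and $\rho(p',q\sigma)\le\rho(p,q)$ for all $q\in Z_i$ for which $q\sigma$ exists.

These relations compare ranks only. They do not require a transition from $p$ to $p'$.

### Advancing Cores and Pools

Compute, for closed levels and for all levels respectively,

$$K'_i=\{p' : (p,\sigma,p')\in\Delta_A\text{ and }p\Rightarrow_i p'\text{ for some }p\in K_i\},$$

$$Z'_i=\{q\sigma : q\in Z_i,\ q\sigma\text{ exists and beats }K'_h\text{ for all }h<i\}.$$

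Let $c$ be the least $i$ such that some member of $Z_i$ has no successor in $Z'_i$. If there is no such level, let $c=k$.

For $i<c$, the *continuation* of an $i$-class $C$ is

$$C^\sigma=\{p'\in R'_A:p\Rightarrow_i p'\},\qquad\text{for any }p\in C.$$

All members of the first $i$ pools survive. Hence $C^\sigma$ is either empty or an $i$-class for the new pools, and distinct classes have disjoint continuations.

### Advancing Frontiers

We define sets $Y_i$ in the order $i=c,c-1,\dots,1$. For $i<c$, an $i$-class $C\subseteq X_i$ is *lost* if

$$Y_{i+1}\cap C^\sigma=\emptyset,\qquad\text{or}\qquad K_i\subseteq C\text{ and }K'_i=\emptyset.$$

No class is lost at level $c$. Put

$$Y_i=\{p'\in R'_A: p\rightsquigarrow_i p'\text{ for some }p\in X_i\}\ \setminus\bigcup_{C\text{ lost at level }i}C^\sigma .$$

The *event level* $e$ is the least level with a lost class, or $c$ if there is none.

Each level $i<e$ is *carried over*. Its new frontier $X'_i$ is the union of the continuations of the $i$-classes of $X_i$. Its pool, leader and core become $Z'_i$, $b_i\sigma$ and $K'_i$. The levels above $e$ are deleted.

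### Rebuilding the Event Level

Classes and contenders now refer to the new pools. Apply the first case that fits.

- **(a)** $Y_e$ contains no $e$-contender. Add all $e$-contenders of $R'_A$ to $Y_e$.
- **(b)** No member of $Z'_e$ leads $Y_e$ at level $e$. Replace $Z'_e$ by the set of all $q\in R'_B\cap D_B$ that beat $K'_h$ for every $h<e$.
- **(c)** Otherwise, choose a leader $b'_e\in Z'_e$ that leads $Y_e$ at level $e$.

In each case, finish by setting $X'_e=\mathrm{top}_e(Y_e)$. In cases (a) and (b), the new configuration has $e$ levels.

In case (c), level $e$ becomes closed. Some $(e-1)$-class of $e$-contenders meets $Y_e$. By (T), it contains an $e$-class of $X'_e$ with odd rank against $b'_e$. Take this entire $e$-class as the new core $K'_e$. Then add a last level with $X'_{e+1}=X'_e$ and $Z'_{e+1}=\emptyset$.

All choices are made using fixed orders on the states. The transition has priority $2e-1$ in case (a), and $2e$ in the other two cases.

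### 4.1 Correctness and Complexity Analysis

**Lemma 2.** *Every reachable configuration satisfies (I1)–(I5).*

*Proof.* The initial configuration does. Consider a transition with event level $e$. Invariant (I2) holds by the definition of the new pools.

At a level $i<e$ no class is lost. Thus $K'_i$ and the continuations of all classes of $X_i$ are nonempty. Continuation preserves the ranks against the first $i$ pools, so it preserves (I1), (I3) and (I4). For the same reason it preserves (I5) when $i+1<e$.

Consider (I5) for $i=e-1$. Since no class is lost at level $i$, the set $Y_e$ meets every $i$-class of $X'_i$. Each original member $p'$ of $Y_e$ satisfies $p\Rightarrow_i p'$ for some $p\in X_e$. By the old (I5), $p'$ is therefore in $X'_i$ or is an $e$-contender. Case (a) adds only $e$-contenders. Now (T) gives (I5).

At level $e$, and at level $e+1$ in case (c), the invariants follow from the construction and (T). □

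Fix an infinite input word. Let $g$ be the least event level that occurs infinitely often. It exists because the number of levels is bounded, as Lemma 6 below shows from the invariants alone.

From some time on, all event levels are at least $g$, and the levels below $g$ are always carried over. Their pools cannot grow, so they eventually have constant sizes. These pools then consist of the current states of finitely many fixed infinite runs of $\mathcal B$. In Lemmas 3–5 we consider only times after this point. The *type* of a state in $R_A$ is its vector of ranks against these runs. Types identify the $(g-1)$-classes consistently over time, and there are finitely many of them.

**Lemma 3.** *Case (a) or case (b) occurs infinitely often at level $g$.*

*Proof.* Suppose not. Then level $g$ is eventually always closed, and its pool is never refilled. The pool eventually has constant size, so it too consists of the current states of fixed runs. From then on $c>g$, and every event at level $g$ is caused by a lost class.

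Represent each $g$-class by its vector of ranks against the runs in the first $g$ pools. Let $W$ be the finite set of vectors of natural numbers that are $\le_g$ the vector of some class of $X_g$. Carrying the level over leaves $W$ unchanged. In case (c), every member of $Y_g$ has its vector in $W$, so $W$ cannot grow.

By (I1), the vector of a lost class is maximal in $W$. No member of $Y_g$ has that vector, so it leaves $W$. Thus a finite set shrinks infinitely often, which is impossible. □

**Lemma 4.** *If $\mathcal B$ accepts the word, then case (a) occurs infinitely often at level $g$.*

*Proof.* Let $\beta$ be an accepting run of $\mathcal B$. Suppose that (a) eventually stops occurring at level $g$. By Lemma 3, (b) occurs there infinitely often.

For $h<g$, every state of the new core $K'_h$ has a predecessor in $K_h$. By (R1), the maximum rank of $K_h$ against $\beta(t)$ does not increase with time. By (R2), it is odd infinitely often. Hence $\beta(t)$ eventually beats all these cores at all times, and it eventually lies in $D_B$. The next occurrence of (b) puts it into $Z_g$, and advancing the pool never removes it.

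From then on, for each type $\tau$, let $\mu_\tau(t)$ be the maximum rank against $\beta(t)$ of a state of type $\tau$ in $X_g$. Let it be $-1$ if there is no such state. Carrying the level over leaves $\mu_\tau$ unchanged. At an event at level $g$, fact (T) shows that $\mu_\tau(t+1)$ is the corresponding maximum over $Y_g$. By the definition of $\rightsquigarrow_g$, this is at most $\mu_\tau(t)$.

Thus all the numbers $\mu_\tau$ become constant. By (R2), their final values are odd. At every later event at level $g$, the state $\beta(t+1)\in Z'_g$ therefore leads $Y_g$. So (b) does not occur again, a contradiction. □

The next proof shows that removing lost classes never discards an accepting run of $\mathcal A$ that has settled at level $g$.

**Lemma 5.** *If $\mathcal A$ accepts the word, then case (a) occurs only finitely often at level $g$.*

*Proof.* Let $\alpha$ be an accepting run of $\mathcal A$. By (R3), its type is eventually constant, with all entries even. From then on $\alpha(t)$ is a $g$-contender. Suppose that (a) occurs at level $g$ after this time. We show that it does not occur there again, by maintaining two statements.

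- **(J1)** Level $g$ covers $\alpha(t)$.
- **(J2)** Let $i\ge g$ be closed, with $\alpha(t)\in X_g\cap\dots\cap X_i$. Then level $i+1$ covers $\alpha(t)$. Moreover, if $K_i$ lies in the $i$-class of $\alpha(t)$, then $\alpha(t)\in K_i$.

Just after (a), statement (J1) holds because all $g$-contenders were added. Statement (J2) is vacuous.

Assume both statements at time $t$, and put $p=\alpha(t)$ and $p'=\alpha(t+1)$. Let $j$ be the largest index with $g\le j\le c$ such that

$$p\in X_h\ \text{ for all } g\le h<j,\qquad\text{and}\qquad p\Rightarrow_{j-1}p'.$$

The index $g$ qualifies, since the type of $\alpha$ is constant. By (J1) or (J2), we have $p\le_j x$ for some $x\in X_j$. By (R1), $x\rightsquigarrow_j p'$. We claim:

$$\text{if } j<c,\text{ then }p'\notin C^\sigma\text{ for every $j$-class }C\subseteq X_j. \tag{1}$$

Indeed, $p'\in C^\sigma$ would give $C\le_j p\le_j x$ by (R1). Then (I1) would force $p\in C$. So $p\in X_j$ and $p\Rightarrow_j p'$, contrary to the choice of $j$.

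By (1), and since nothing is lost at level $c$, we have $p'\in Y_j$. Now take $h=j-1,\dots,g$ in turn, and let $C\subseteq X_h$ be the $h$-class of $p$. We have $p'\in Y_{h+1}\cap C^\sigma$. If $K_h\subseteq C$, then (J2) gives $p\in K_h$, and so $p'\in K'_h$. Hence $C$ is not lost. Since continuations are disjoint, $p'\in Y_h$. We conclude that

$$p'\in Y_h\quad\text{for all } g\le h\le j. \tag{2}$$

In particular, $Y_g$ contains a $g$-contender, so (a) does not occur at level $g$.

It remains to restore the two statements. Let $e\ge g$ be the event level. For $h\le e$, the new level $h$ covers every member of $Y_h$. For $h=e$ this follows from the definition of $\mathrm{top}_e$. For $h<e$ it holds because every class of $X_h$ has a nonempty continuation. Thus (2) gives (J1).

For (J2), let $i\ge g$ be closed in the new configuration, with $p'\in X'_g\cap\dots\cap X'_i$.

- If $i=e$, then case (c) occurred. The statement holds because $X'_{e+1}=X'_e$ and $K'_e$ is an entire class.
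- If $i<e$, then $j>i$, since otherwise $p'\in X'_j$ would contradict (1). By (2), the new level $i+1$ covers $p'$. The $i$-class of $p'$ is the continuation of the $i$-class $C$ of $p$. If it contains $K'_i$, then $K_i\subseteq C$, so $p\in K_i$ and $p'\in K'_i$. □

**Theorem 1.** *If $\mathcal B$ is limit-deterministic and disjoint from $\mathcal A$, then $\mathcal D$ separates $\mathcal A$ from $\mathcal B$.*

*Proof.* The least priority seen infinitely often is $2g-1$ if (a) occurs infinitely often at level $g$, and $2g$ otherwise. Apply Lemmas 4 and 5. □

We turn to the number of configurations.

**Lemma 6.** *A configuration satisfying (I1)–(I5) has at most $\min(n,m)+1$ levels. It is determined by six subsets of $Q_A$ and four subsets of $Q_B$.*

*Proof.* Record $R_A$ and $R_B$. We recover the remaining data in four stages, using the fixed function $\rho$.

*Leaders.* Fix a closed level $i$, and let $C_i\subseteq X_i$ be the $i$-class containing $K_i$. Suppose that an $h$-class $C_h\subseteq X_h$ has been chosen and that level $h+1$ is closed. By (I5), $X_{h+1}$ meets $C_h$. By (I3), there is an $(h+1)$-class $C_{h+1}\subseteq X_{h+1}\cap C_h$ with odd rank against $b_{h+1}$. Continue to $C_{k-1}$ and choose a state $a_i$ in it. Together with (I4), this gives

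$$\rho(a_i,b_h)\text{ is odd}\iff i\le h\qquad(1\le i,h<k).$$

So the $a_i$ are distinct, the $b_h$ are distinct, and $k-1\le\min(n,m)$. Record the sets $\{a_i\}$ and $\{b_h\}$. They determine $k$ and the order of the leaders, because $b_h$ has odd rank against exactly $h$ of the $a_i$.

*Cores.* For $p\in R_A$, let $\mathrm{dep}(p)$ be the least $i<k$ with $\rho(p,b_i)$ odd, or $k$ if there is none. By (I4), all members of $K_i$ have $\mathrm{dep}(p)=i$. It therefore suffices to record the union of the cores.

*Pools.* For $q\in R_B$, let $\mathrm{pos}(q)$ be the least $h<k$ such that $q$ does not beat $K_h$, or $k$ if there is none. Let $q\in Z_i$. By (I2), $\mathrm{pos}(q)\ge i$. If $i+1<k$, then all ranks of $K_{i+1}$ against $q$ are even by (I4). So in every case $\mathrm{pos}(q)\le i+1$. The pools are thus determined by the two sets

$$\{q:q\in Z_{\mathrm{pos}(q)}\}\qquad\text{and}\qquad\{q:\mathrm{pos}(q)>1,\ q\in Z_{\mathrm{pos}(q)-1}\}.$$

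Once the pools are known, so are all classes.

*Frontiers.* Record $X_k$ and, if $k>1$, also $X_{k-1}$. For $i\le k-2$, call an $i$-class *extra* if it meets $X_{i+1}$ but not $X_i$. By (I1) and (I5), $X_i$ is the union of the $i$-classes that meet $X_{i+1}$ and are not extra.

By (I5), an extra $i$-class consists of $(i+1)$-contenders. By (I3) at level $i+1$, it contains a state $p$ with odd rank against $b_{i+1}$, and so with $\mathrm{dep}(p)=i+1$. Choose one such state from each extra class of each level, and record the set $N$ of chosen states. The extra $i$-classes are exactly the $i$-classes of the states $p\in N$ with $\mathrm{dep}(p)=i+1$. Hence we can recover $X_{k-2},\dots,X_1$ in this order.

The recorded subsets of $Q_A$ are $R_A$, $\{a_i\}$, the union of the cores, $X_k$, $X_{k-1}$ and $N$. Those of $Q_B$ are $R_B$, $\{b_h\}$ and the two sets describing the pools. □

**Theorem 2.** *Let $\mathcal A$ be a Büchi automaton with $n$ states and $\mathcal B$ a limit-deterministic Büchi automaton with $m$ states, with disjoint languages. They are separated by a DPA with at most $2^{6n+4m}$ states and $2\min(n,m)+2$ priorities. Each of its transitions can be computed in time polynomial in the input automata.*

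*Proof.* Combine Theorem 1 with Lemmas 2 and 6. A transition consists of polynomially many rank comparisons and set operations. □

The result extends to *elevator automata* [8]. In these Büchi automata, every strongly connected component containing an accepting state is either internally deterministic or has an accepting state on each of its cycles.

**Corollary 1.** *An $n$-state Büchi automaton $\mathcal A$ and a disjoint $m$-state elevator automaton $\mathcal B$ are separated by a DPA with $2^{O(n+m)}$ states. In particular, if their languages are complementary, then each language is recognized by a DPA of this size.*

*Proof.* Following [8], add to $\mathcal B$ a copy of each internally deterministic component, with only its internal transitions. Allow the original automaton to move to a copied state whenever it can move to the original state. Keep accepting states only in the copies. The result $\mathcal B_1$ is limit-deterministic and has at most $2m$ states.

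We have $\mathcal L(\mathcal B)=\mathcal L(\mathcal B_1)\cup L$, where $L$ consists of the words with a run that eventually stays in components all of whose cycles are accepting. The breakpoint construction [16] gives a deterministic Büchi automaton with at most $3^m$ states for the complement of $L$.

Run this automaton in parallel with the DPA of Theorem 2 for $\mathcal A$ and $\mathcal B_1$. At each accepting visit of the former, emit the least priority produced by the latter since the previous visit. At other times, emit an odd priority larger than all others. This recognizes the intersection of the two languages with $2^{O(n+m)}$ states. □

## 5 Lower Bounds

The exponential in Theorem 2 is needed for the usual finite-word reason.

**Proposition 2.** *For each $r\ge1$, there are two disjoint limit-deterministic Büchi automata with $r+2$ states each whose deterministic Muller separators have at least $2^r$ states.*

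*Proof.* Take the languages $\{0,1\}^*\,a\,\{0,1\}^{r-1}\#^\omega$ for $a=0$ and $a=1$. If two words of $\{0,1\}^r$ differ at position $j$, appending $0^{j-1}\#^\omega$ puts them into different languages. They must therefore lead a separator to different states. □

We now show that Theorem 2 fails when both automata are unrestricted.

### 5.1 The Two Automata

Fix $d\ge2$ and $r\ge1$. We first use the alphabet $\Gamma$ consisting of *values* $1,\dots,d$ and *queries* $?_1,\dots,?_d$. We also mark some transitions, and call a run accepting if it takes marked transitions infinitely often. The appendix removes both conveniences.

The automata $\mathcal A_0$ and $\mathcal B_0$ both have *registers* $s_1,\dots,s_d$, all initial, and a *delay line* $z_1,\dots,z_r$. They share the following transitions.

- On a value $v$: $s_i\to s_i$ for all $i$, $s_v\to z_1$, and $z_j\to z_{j+1}$ for $j<r$.
- On a query $?_\ell$: $s_i\to s_i$ for $i<\ell$, and $z_r\to s_\ell$.

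They differ as follows.

- On $?_\ell$, the automaton $\mathcal A_0$ also has the transitions $z_r\to s_i$ for $i>\ell$. These are its marked transitions.
- The automaton $\mathcal B_0$ has a further initial state $\iota$, which loops on all letters. On $?_\ell$ it also has the transitions $\iota\to s_i$ for $i>\ell$. Its marked transitions are the shared transitions $z_r\to s_\ell$.

**Lemma 7.** *The languages of $\mathcal A_0$ and $\mathcal B_0$ are disjoint.*

*Proof.* Suppose that $\alpha$ and $\beta$ are accepting runs of $\mathcal A_0$ and $\mathcal B_0$ on one word. Let $\ell$ be least such that $?_\ell$ occurs infinitely often. Both runs leave $z_r$ infinitely often, so both eventually stay within the delay line and the registers $s_i$ with $i\ge\ell$. Among these states, only $z_r$ has a transition on $?_\ell$. Hence the runs are simultaneously in $z_r$ infinitely often.

From some time on, $\beta$ uses only shared transitions, so its tail is a path of $\mathcal A_0$. In $\mathcal A_0$, every state has at most one predecessor on each letter. Tracing backwards from the meeting times shows that $\alpha$ coincides with this tail. But no shared transition is marked in $\mathcal A_0$, so $\alpha$ is not accepting. □

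A *block* is a word of at least $r$ values followed by one query $?_\ell$. Its *label* is $\ell$. Its *inspected value* $v$ is the $r$-th value counted backwards from the query. While reading the block, a run can pass from $s_v$ through the delay line and take the query from $z_r$.

A block is *legal* if $v\ge\ell$. Let $T_\ell$ be the set of legal blocks with label at least $\ell$.

**Lemma 8.** *Let $u\in T_1^*$, and let $w\in T_\ell^\omega$ contain infinitely many blocks of label $\ell$.*

1. *If all these blocks inspect the value $\ell$, then $\mathcal B_0$ accepts $uw$.*
2. *If all these blocks inspect values greater than $\ell$, then $\mathcal A_0$ accepts $uw$.*

*Proof.* In both automata, every register is reachable after $u$. This follows by induction on the blocks. After a block of label $k$, the registers below $s_k$ are reached by waiting, and $s_k$ is reached through the delay line. The higher registers are reached through the delay line in $\mathcal A_0$, and from $\iota$ in $\mathcal B_0$.

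For (1), start $w$ in $s_\ell$. Wait during the blocks with larger labels. During each block of label $\ell$, pass through the delay line and return to $s_\ell$ by a marked transition.

For (2), consider a block of $w$ with label $k$ and inspected value $v$. We have $v>\ell$, by legality if $k>\ell$ and by hypothesis if $k=\ell$. Let $i>\ell$. If $i<k$, the block has a path from $s_i$ to itself. If $i\ge k$, it has a path from $s_v$ to $s_i$, and this path is marked when $k=\ell$.

So across each block, every register above $s_\ell$ can be reached from a register above $s_\ell$, by a marked path whenever the label is $\ell$. König's lemma gives an accepting run. □

### 5.2 The Size of a Separator

To allow a change of alphabet, fix an encoding of the letters of $\Gamma$ by nonempty words. Let $\mathcal S$ be a history-deterministic Muller automaton that accepts the encodings of all words of $\mathcal L(\mathcal A_0)$ and of no word of $\mathcal L(\mathcal B_0)$. We leave the encoding implicit. Fix a resolver, and let $\mathrm{st}(u)$ be the state that it reaches on $u$.

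For $\ell<d$, call a word $u\in T_1^*$ *$\ell$-confused* if there are $x,x'\in\{1,\dots,d\}^r$ and a position $j$ such that

$$\mathrm{st}(ux)=\mathrm{st}(ux')\qquad\text{and}\qquad x_j=\ell<x'_j.$$

**Lemma 9.** *For every $u\in T_1^*$ and $\ell<d$, there is $u'\in uT_\ell^*$ such that no word of $u'T_{\ell+1}^*$ is $\ell$-confused.*

*Proof.* Suppose not. Starting from $u$, we build an infinite word in rounds, with the current prefix always in $uT_\ell^*$.

For a prefix $y$, let $E(y)$ be the set of transitions that the resolver takes after $y$ on words of $yT_{\ell+1}^*$. Extending $y$ by blocks of $T_{\ell+1}$ cannot enlarge $E(y)$. A round has four steps, and the first three append only blocks of $T_{\ell+1}$.

1. Extend the prefix to a word $y$ for which $E=E(y)$ is minimal. All further extensions by blocks of $T_{\ell+1}$ have the same set $E$.
2. Extend it until the resolver has taken every transition of $E$ after $y$.
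3. Extend it to an $\ell$-confused word $y'$, with witnesses $x,x',j$. This is possible by our supposition.
4. Append the block $x'\,d^{\,j-1}\,?_\ell$, where $d^{\,j-1}$ denotes $j-1$ copies of the value $d$. This block inspects $x'_j>\ell$.

By Lemma 8(2), the resulting word is accepted by $\mathcal A_0$. The resolver's run on it is therefore accepting.

Now replace $x'$ by $x$ in step 4 of every round. By Lemma 8(1), the new word is accepted by $\mathcal B_0$. In the run, replace the segment on $x'$ by the resolver's segment on $x$ after $y'$. The two segments have the same endpoints, so we obtain a run of $\mathcal S$ on the new word.

Both segments use only transitions of $E$, because $x\,d^{\,r}\,?_d$ and $x'\,d^{\,r}\,?_d$ belong to $T_{\ell+1}$. Both runs take all of $E$ in step 2. Hence the two runs use the same set of transitions in every round, and so the same set infinitely often. The new run is therefore accepting, contrary to the choice of $\mathcal S$. □

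**Lemma 10.** *The automaton $\mathcal S$ has at least $d^r$ states.*

*Proof.* Let $u_1$ be the empty word. For $\ell=1,\dots,d-1$, apply Lemma 9 to $u_\ell$ and obtain $u_{\ell+1}\in u_\ell T_\ell^*$. For every $\ell<d$ we have $u_d\in u_{\ell+1}T_{\ell+1}^*$, so $u_d$ is not $\ell$-confused.

Let $x,x'\in\{1,\dots,d\}^r$ be distinct, say with $x_j<x'_j$. Since $u_d$ is not $x_j$-confused, $\mathrm{st}(u_dx)\ne\mathrm{st}(u_dx')$. □

**Theorem 3.** *For every sufficiently large $n$, there are two disjoint Büchi automata over four letters, with at most $n$ states each, such that every history-deterministic Muller automaton separating the first from the second has at least $n^{(1-o(1))n}$ states.*

*Proof.* For $d$ a power of two, Lemma 11 in the appendix encodes $\mathcal A_0$ and $\mathcal B_0$ as disjoint Büchi automata over four letters with $r+O(d\log d)$ states. Choose $d=\Theta(n/\log^2n)$ and $r=n-O(n/\log n)$ so that both have at most $n$ states. Lemma 10 gives the bound $d^r=n^{(1-o(1))n}$. □

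Schewe [19] converts any $n$-state Büchi automaton into an equivalent deterministic automaton with a Rabin condition on transitions and $(O(n))^n$ states. Rabin conditions are Muller conditions. Thus the worst-case size of a minimal Muller separator, deterministic or history-deterministic, is $2^{(1\pm o(1))\,n\log_2 n}$. For DPAs, Theorem 3 and the upper bound $2n^nn!$ of [17] give $2^{\Theta(n\log n)}$.

## 6 Automated Compositional Verification

Let $M_1$ and $M_2$ be Büchi automata whose composition satisfies $P$. Let $V$ be a Büchi automaton for $\mathcal L(M_1)\setminus\mathcal L(P)$. The valid assumptions are the automata separating $M_2$ from $V$. The strongest has language $\mathcal L(M_2)$, and the weakest has the complement of $\mathcal L(V)$ as its language. When the assumption is a DPA, both premises are emptiness tests that take time polynomial in the automata involved.

**Corollary 2.**

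1. *If $M_2$ or $V$ is limit-deterministic, or more generally an elevator automaton, then some valid assumption is a DPA with $2^{O(|M_2|+|V|)}$ states.*
2. *There are correct systems with $|M_1|,|M_2|,|V|\le n$ in which every valid history-deterministic Muller assumption has at least $n^{(1-o(1))n}$ states.*

*Proof.* Part (1) follows from Theorem 2 and Corollary 1, complementing the DPA if necessary. For (2), let $M_2$ and $M_1=V$ be the first and second automata of Theorem 3, and let $\mathcal L(P)$ be empty. □

**When the smaller bound applies.** Suppose that $M_1$ and an automaton $N$ for the negated property are limit-deterministic. Take their usual Büchi product, and keep accepting states only where both factors are in their deterministic parts. This gives a limit-deterministic $V$ with at most $2|M_1||N|$ states. No condition on $M_2$ is then needed.

**The cost of the extreme assumptions.** Under the hypothesis of part (1), a DPA for the strongest or the weakest assumption can still require $2^{\Omega(n\log n)}$ states on inputs of size $n$ [5, Corollary 1]. A method that aims at a minimal separator, as [2] does for finite words, therefore has a strictly smaller worst-case target than a method that aims at either extreme.

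**Scope of the bounds.** These results concern the number of states of an assumption. Our construction obtains its ranks from the product of $M_2$ and $V$, so it does not by itself verify a system faster than the monolithic check.

## 7 Conclusion

For two disjoint $n$-state Büchi automata, the worst-case size of a minimal separating DPA is $2^{\Theta(n)}$ if at least one is limit-deterministic, and $2^{\Theta(n\log n)}$ if both are unrestricted. In the first case, don't cares remove the extra cost that distinguishes determinization on infinite words from the subset construction.

Three questions remain open. Our hard pairs have don't care words, and we do not know whether two *unrestricted* $n$-state Büchi automata for complementary languages always have a DPA with $2^{O(n)}$ states. We have not optimized the constants in Theorem 2. Finally, it would be useful to learn separators of this size from queries to the individual components.

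## A Appendix

### A.1 Reducing the Alphabet

Let $d=2^h$ with $h\ge1$, and use the alphabet $\{0,1,\#,?\}$. Encode the value $v$ by the $h$-bit expansion of $v-1$ followed by $\#$. Encode the query $?_\ell$ by the $h$-bit expansion of $\ell-1$ followed by $?$. We call $\#$ and $?$ *terminators*.

Conversely, decode any bit string followed by a terminator by keeping its first $h$ bits, padding on the right with zeros if necessary. Every word with infinitely many terminators then has a unique decoding in $\Gamma^\omega$.

**Lemma 11.** *For each of $\mathcal A_0$ and $\mathcal B_0$, there is a Büchi automaton with $r+O(d\log d)$ states that accepts exactly the words with infinitely many terminators whose decoding is accepted. In particular, these two Büchi automata are disjoint.*

*Proof.* Replace each state by a deterministic reader of bit strings. On a terminator, the reader takes a transition of the original automaton for the decoded letter and enters the start of the target's reader. Each reader stores only what its outgoing transitions depend on.

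- For $z_j$ with $j<r$, only the terminator matters. One state suffices.
- For $s_i$, it suffices to compare the decoded number with $i$. This takes $O(h)$ states.
- For $z_r$ and $\iota$, a binary tree with $O(d)$ states stores the whole number.

Every marked transition ends in a register. Give each register's reader a second copy of its start state, entered exactly by the marked transitions, and make these copies the accepting states. A run then visits accepting states infinitely often exactly when it simulates infinitely many marked transitions. The total size is $r+O(dh)$, and disjointness follows from Lemma 7. □
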